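# A Sharp Signal Threshold for the Strong Oracle Property in the Nonparametric Box-Cox Model with Diverging Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

Zhou and Zou (2024a) fitted the high-dimensional nonparametric Box-Cox model by folded concave penalized composite probit regression (CPR), and proved that the local linear approximation (LLA) algorithm finds the oracle estimator. Their guarantee deteriorates quickly with the sparsity $s$, the number $K$ of thresholds and the signal-to-noise ratio $R$. For Gaussian covariates, we determine how the required signal strength depends on all three. When $n\gtrsim(1+R/K)s\log p+(1+R)\log^3n$, the strong oracle property holds as soon as the smallest nonzero coefficient exceeds a constant multiple of $\sqrt{(1+R/K)\log p/n}$. We show that no procedure based on the $K$ dichotomized responses can select the variables below this order. Hence CPR matches linear regression with a known transformation precisely when $K\gtrsim R$. The oracle estimator is computed from logarithmically many convex programs, without knowledge of $s$, $R$ or the transformation.

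**Keywords:** Box-Cox model, Composite estimation, Minimax lower bound, Signal-to-noise ratio, Strong oracle property.

## 1 Introduction

Let $Y$ be a response and $x\in\mathbb R^p$ a vector of covariates with covariance matrix $\Sigma$. The nonparametric Box-Cox model is

$$g(Y)=x^\top\beta^*+\varepsilon,\qquad \varepsilon\sim N(0,1),\tag{1}$$

where $g$ is unknown and strictly increasing, and $\varepsilon$ is independent of $x$. The support $\mathcal A$ of $\beta^*$ has $s\ge1$ elements. We write

$$\beta_{\min}=\min_{j\in\mathcal A}|\beta^*_j|,\qquad R=(\beta^{*\top}\Sigma\beta^*)^{1/2},\qquad \bar R=(1+R^2)^{1/2}.$$

Zhou and Zou (2024a) dichotomize $Y$ at $K$ thresholds, average the resulting probit losses, and add a folded concave penalty (Fan and Li, 2001). Building on Fan, Xue and Zou (2014), they show that the LLA algorithm (Zou and Li, 2008) returns, with high probability, the estimator that knows $\mathcal A$. This is the strong oracle property.

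That theorem is designed for bounded $R$ and $K$. For independent standard normal covariates, its probability bound is informative only when $n\gtrsim s^2\bar R^2\max(K,R^3)^4$, and its Lasso initialization needs at least $\beta_{\min}\gtrsim\bar R\sqrt{s\log p/n}$ (see section 3.3). Yet $R$ diverges whenever the noise is small or many coefficients are of constant size. In linear regression, large coefficients do not make small ones harder to detect. It is natural to ask whether CPR has the same property.

We show that the answer is governed by

$$\delta_*=\sqrt{\frac{(1+R/K)\log p}{n}}.\tag{2}$$

For Gaussian covariates and $n\gtrsim(1+R/K)s\log p+\bar R\log^3n$, penalized CPR has the strong oracle property when $\beta_{\min}\gtrsim\delta_*$. Conversely, every procedure that uses the same $K$ binary responses fails when $\beta_{\min}$ is a small multiple of $\delta_*$. As an example, let $R\asymp\sqrt s$. The earlier bound then requires $n\gtrsim s^9$. Up to logarithms, ours requires $n\gtrsim s^{3/2}$ with three thresholds and $n\gtrsim s$ with $K\ge\sqrt s$ thresholds.

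Several lines of work are close to this one. For least squares, Zhang (2013) proved that $O(\log s)$ reweighting steps recover the support when $\beta_{\min}\gtrsim\sqrt{\log p/n}$, and Fan, Liu, Sun and Zhang (2018) treated more general losses. Oracle results were obtained for generalized linear models with $n\gtrsim s^3\log p$ (Loh and Wainwright, 2017), and for Huber regression with $n\gtrsim\max(s^2,s\log p)$ (Pan, Sun and Zhou, 2021). Later work on CPR assumes a bounded linear predictor and $s+K=o(\sqrt n)$ (Zhou and Zou, 2024b), or a fixed set of thresholds (Ham, Yu and Jacobson, 2026). In Gaussian single index models, Neykov, Liu and Cai (2016) and Neykov, Lin and Liu (2016) recover the support from order $s\log p$ observations when the coefficients have comparable sizes. In our scaling this means $\beta_{\min}\gtrsim R\sqrt{\log p/n}$.

The effect of a large $R$ on binary regression was studied by Kuchelmeister and van de Geer (2024), Hsu and Mazumdar (2024) and Chardon, Lerasle and Mourtada (2024). Their work identifies $n/R$ as the effective sample size. Matsumoto and Mazumdar (2025) attain the corresponding sparse $\ell_2$ rate up to logarithms, but turning an $\ell_2$ bound into variable selection costs a factor $\sqrt s$. To our knowledge, the oracle property at the level (2) is new even for $K=1$ when $R$ diverges.

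The main obstacle is that the loss has curvature of order $R^{-3}$ along $\beta^*$ and of order $R^{-1}$ in the other directions. An $\ell_1$ penalty can therefore shrink the estimate by a large factor, which rules out an expansion at $\beta^*$. Instead we compare each iterate with an oracle estimator constrained to have the same scale, and we eliminate the $K$ intercepts by pairing observations across thresholds.

Some ingredients are borrowed. The fact that a wrong scale leaves the direction unbiased for Gaussian covariates goes back to Li and Duan (1989). We use leave-one-out and rotation arguments as in El Karoui et al. (2013) and Sur and Candès (2019). We count wrongly weighted coordinates as in Zhang (2013). Our initial estimator doubles its scale at each step, in the spirit of margin-based localization (Balcan, Broder and Zhang, 2007).

Section 2 defines the estimator and states the conditions. Section 3 contains the algorithm, the strong oracle property and the lower bound. Section 4 discusses limitations, and the appendix contains the proofs.

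## 2 The Methodology

### 2.1 Composite probit regression at sample quantiles

We observe $n\ge3$ independent copies $(x_i,y_i)$ from (1), and $X$ denotes the design matrix. Given levels $\tau_1<\dots<\tau_K$, put $n_k=\lceil n\tau_k\rceil$. Set $\check y_{ik}=1$ if $y_i$ is at least the $n_k$-th smallest response, and $\check y_{ik}=-1$ otherwise. With $L(m)=-\log\Phi(m)$, the equally weighted CPR loss is

$$M_n(\beta,b)=\frac1{nK}\sum_{k=1}^K\sum_{i=1}^nL\{\check y_{ik}(x_i^\top\beta-b_k)\}.$$

The intercepts are not penalized, so we profile them out:

$$F(\beta)=\min_bM_n(\beta,b)=f(X\beta),\qquad f(v)=\frac1{nK}\sum_{k}\min_{b\in\mathbb R}\sum_{i}L\{\check y_{ik}(v_i-b)\}.$$

The oracle estimator $\hat\beta^{\rm oracle}$ minimizes $F$ over the vectors supported on $\mathcal A$.

We use a folded concave penalty $p_{\lambda,a}$ whose derivative satisfies

$$0\le p'_{\lambda,a}\le\lambda,\qquad p'_{\lambda,a}\ge\lambda/2\ \text{ on }[0,a\lambda/2],\qquad p'_{\lambda,a}=0\ \text{ on }[a\lambda,\infty).\tag{3}$$

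The SCAD (Fan and Li, 2001) and the MCP (Zhang, 2010) both satisfy (3).

### 2.2 Conditions

Fix $\kappa>0$ and $\tau\in(0,1/2)$. We assume the following.

- **(C1)** $x\sim N(0,\Sigma)$ with $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge\kappa$, and $p\ge n$.
- **(C2)** All levels lie in $[\tau,1-\tau]$, and $\tau_{k+1}-\tau_k\ge\tau/K$.
- **(C3)** $n\ge C_1\{(1+R/K)s\log p+\bar R\log^3n\}$.

Conditions (C1) and (C2) cover the autoregressive and compound symmetry designs and the sample quartiles used in the simulations of Zhou and Zou (2024a). There is no upper bound on $K$.

The letters $c$ and $C$, with or without subscripts, denote positive constants depending only on $\kappa$ and $\tau$. The constant $C_1$ is sufficiently large and is chosen after all the others. "With high probability" means with probability at least $1-Cn^{-2}$. We write $\|\gamma\|_\Sigma^2=\gamma^\top\Sigma\gamma$ and

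$$\delta(\rho)=\sqrt{(1+\rho/K)\log p/n},$$

so that $\delta_*=\delta(R)$.

## 3 Penalized Composite Probit Regression with Strong Signals

### 3.1 The loss at different scales

Let $\theta=\beta^*/R$, $\xi=X\theta$ and $r=R/\bar R$. Write $\gamma\perp\theta$ if $\theta^\top\Sigma\gamma=0$. Every $\beta$ has a unique decomposition $t\theta+\gamma$ with $\gamma\perp\theta$. To a value $t\ge0$ we attach

$$\rho=1+t,\qquad N=\frac n{1+\rho/K}.$$

The quantity $N$ is the effective sample size at scale $t$. Up to constants, it counts the observations whose fitted value is within a bounded distance of some intercept.

The next three lemmas assume (C1)–(C3). In Lemmas 1 and 3 the constants also depend on a number $C_0\ge1$, which will later be fixed in terms of $\kappa$ and $\tau$.

**Lemma 1.** *With high probability, the following hold for all $t\in[0,C_0\bar R]$ and all $v$ with $\|v-t\xi\|_\infty\le1$.*

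*(a) $\|\nabla f(v)\|_2\le C/(\rho\sqrt N)$.*

*(b) $|\nabla_if(v)|+\sum_j|\nabla^2_{ij}f(v)|\le C\log n/(\rho N)$ for every $i$.*

*(c) Let $\gamma\perp\theta$ satisfy $\|\gamma\|_1\le9\sqrt s\|\gamma\|_2$. Let $u$ be $X\gamma$, or $X\gamma$ with one entry replaced by zero. Then*

$$f(v+u)-f(v)-\nabla f(v)^\top u\ge c\|\gamma\|_\Sigma^2/\rho.$$

The second lemma describes the loss $F_0(t)=F(t\theta)$ along the true direction.

**Lemma 2.** *With high probability:*

*(a) $F_0(t)\le C/(1+t)$ for $0\le t\le R$;*

*(b) $F_0(t)\ge c(1+t^2/\bar R^2)/\bar R$ for $t\ge0$;*

*(c) if $R\ge C\sqrt{\log n/n}$, then $F_0'(t)\le-cr/(1+t)^2$ for $0\le t\le c_2R$.*

The third lemma concerns the oracle estimator at a prescribed scale. Let $V$ be the space of vectors $\gamma\perp\theta$ supported on $\mathcal A$, and let $\beta_t=t\theta+\gamma_t$ minimize $F$ over $t\theta+V$.

**Lemma 3.** *With high probability, for all $t\in[0,C_0\bar R]$ the minimizer $\beta_t$ exists, is unique, and satisfies*

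$$\|X\gamma_t\|_\infty\le1,\qquad\|\gamma_t\|_\Sigma\le C\sqrt{\frac{s+\log n}N},\qquad\|\gamma_t\|_\infty\le C\sqrt{\frac{\log n}N}.$$

*Each of $\nabla F(t\theta)$ and $\nabla F(\beta_t)$ is a multiple of $\Sigma\theta$ plus a vector $z$ with $\|z\|_\infty\le C\delta(\rho)/\rho$. For $\nabla F(\beta_t)$ one can take $z_{\mathcal A}=0$.*

### 3.2 Computing algorithm

The main iteration is the LLA algorithm exactly as used by Zhou and Zou (2024a).

**Algorithm 1: LLA.** Start from $\hat\beta^{(0)}=\hat\beta^{\rm initial}$. For $m=1,2,\dots$, compute

$$\hat\beta^{(m)}\in\arg\min_\beta\ F(\beta)+\sum_jp'_{\lambda,a}(|\hat\beta_j^{(m-1)}|)\,|\beta_j|.$$

The next algorithm supplies the initial value and the tuning parameters. It involves three constants $A_1,A_2,A_3$.

**Algorithm 2: Scale doubling.**

1. Set $B=1$ and $\tilde\beta=0$.
2. Put $\lambda_B=A_1\delta(B)/B$ and $a_B=A_2B$. Replace $\tilde\beta$ by a minimizer of
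$$F(\beta)+\frac{\|X\beta\|_2^2}{nB^3}+\sum_jp'_{\lambda_B,a_B}(|\tilde\beta_j|)\,|\beta_j|.$$
3. If $BF(\tilde\beta)<A_3$, double $B$ and return to step 2. Otherwise output $\hat\beta^{\rm initial}=\tilde\beta$, $\lambda=\lambda_B$ and $a=a_B$.

All subproblems are convex. The quadratic term keeps the scale of the fit below a multiple of $B$, and it is absent from Algorithm 1. The stopping rule works because the training loss cannot fall below order $1/\bar R$.

### 3.3 Strong oracle property

**Theorem 1.** *Assume (C1)–(C3). There is a constant $C_*$ such that, with high probability, the following holds simultaneously for all penalties (3) with*

$$C_*\delta_*\le\bar R\lambda\le\frac1{C_*\sqrt s},\qquad a\ge C_*\bar R,\qquad\beta_{\min}\ge C_*a\lambda,\tag{4}$$

*and all initial values with*

$$\#\{j\notin\mathcal A:|\hat\beta_j^{\rm initial}|>a\lambda/2\}\le s,\qquad\sum_{j\in\mathcal A:\ |\hat\beta_j^{\rm initial}|<a\lambda}|\beta_j^*|\le\frac1{C_*\bar R\lambda}.\tag{5}$$

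*The oracle estimator exists and is unique, and Algorithm 1 satisfies*

$$\hat\beta^{(m)}=\hat\beta^{\rm oracle}\quad\text{for all }m\ge\lfloor\log_4(2s)\rfloor+2.$$

*If both index sets in (5) are empty, this holds for all $m\ge1$. Moreover, for some scalar $\hat\alpha\ge c$,*

$$\Big\|\frac{\hat\beta^{\rm oracle}}{\hat\alpha}-\beta^*\Big\|_\infty\le C\sqrt{\frac{(1+R/K)\log n}n},\qquad\Big\|\frac{\hat\beta^{\rm oracle}}{\hat\alpha}-\beta^*\Big\|_\Sigma\le C\sqrt{\frac{(1+R/K)(s+\log n)}n}.\tag{6}$$

Since the conclusion is simultaneous, the tuning parameters and the initial value may depend on the data. Zhou and Zou (2024a) require $\|\hat\beta^{\rm initial}-\beta^*\|_\infty\le\lambda$, which makes both sets in (5) empty. Condition (5) is much weaker. For instance, it admits the initial value zero when $\|\beta^*\|_1\le1/(C_*\bar R\lambda)$. In general it is met by Algorithm 2.

**Theorem 2.** *There are $A_1,A_2,A_3$, depending only on $\kappa$ and $\tau$, with the following property. Under (C1)–(C3) and $\beta_{\min}\ge C\delta_*$, with high probability Algorithm 2 stops at a value $B\in(\bar R,C\bar R]$, and its output satisfies (4) and (5).*

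Combining the two theorems gives the main result.

**Corollary 1.** *Assume (C1)–(C3) and*

$$\beta_{\min}\ge C\sqrt{\frac{(1+R/K)\log p}n}.$$

*With probability at least $1-Cn^{-2}$, Algorithm 2 followed by Algorithm 1 reaches $\hat\beta^{\rm oracle}$ after at most $\log_2\bar R+\log_4s+C$ convex programs, and stays there.*

The corollary also covers ordinary sparse probit regression with both class probabilities at least $2\tau$. Its labels are those of a single sample quantile at a random level, so a union bound over $n_1$ gives the conclusion with probability $1-C/n$.

We now justify the comparison made in the introduction, taking $\Sigma=I$. The probability bound in Theorem 1 of Zhou and Zou (2024a) is informative only if $n\gtrsim s^2Q_2^4Q_4^2$. Here $Q_2$ is the $\ell_\infty$ operator norm of the inverse oracle Hessian, and $Q_4\ge\max_{i,k}|x_i^\top\beta^*-b_k^*|\vee1$ is at least of order $\bar R$. Each intercept contributes a diagonal Hessian entry below $1/K$, so $Q_2\ge K$. The Hessian quadratic form in the direction $(b^*,\beta^*)$ has expectation $O(1/R)$, so $Q_2$ is also at least of order $R^3$.

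Their Corollary 1 needs $\beta_{\min}\gtrsim Q_4\sqrt{\log p/n}/\kappa_{cpr}$, where $\kappa_{cpr}$ is their invertibility factor. The vector $(1,s^{-1/2},\dots,s^{-1/2})$ on $\mathcal A$ shows that $\kappa_{cpr}\lesssim s^{-1/2}$.

### 3.4 Optimality

**Theorem 3.** *Let $x\sim N(0,I_p)$, $p\ge16$, $2\le s\le p/2$ and $0<R\le n$, and fix any $K$ levels in $(0,1)$. There is an absolute constant $c$ such that the following holds whenever $0<d\le\min\{c\delta_*,1,R/\sqrt s\}$. For every estimator $\hat{\mathcal A}$ based on $X$ and $(\check y_{ik})$, there is a $\beta^*$ with $s$ nonzero entries, $\|\beta^*\|_2=R$ and $\beta_{\min}=d$ for which*

$$\mathbb P(\hat{\mathcal A}\ne\mathcal A)\ge1/2.$$

The restriction $d\le R/\sqrt s$ only ensures that such vectors exist, and $\delta_*\le1$ under (C3). Algorithms 1 and 2 use the responses only through $(\check y_{ik})$. The signal condition of Corollary 1 is therefore optimal up to a constant.

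When $K\gtrsim R$, the condition becomes $\beta_{\min}\gtrsim\sqrt{\log p/n}$, which is necessary even if $g$ is known (Wainwright, 2009). The choice $K=n$ achieves this for every $R$ allowed by (C3). When $K\ll R$, a loss of order $\sqrt{R/K}$ is unavoidable.

## 4 Discussion

We have found the signal strength at which penalized CPR has the strong oracle property, allowing $s$, $K$ and $R$ all to diverge. Adding thresholds improves the rate, and not just the constant, until $K$ reaches the order of $R$. The theory also suggests letting the concavity parameter $a$ grow with $R$.

Our results have limitations. They assume Gaussian covariates, whereas the theorem of Zhou and Zou (2024a) is stated conditionally on an arbitrary design, so it is not a special case of ours. The proofs of Theorems 1 and 2 are deterministic given Lemmas 1–3 and the bounds (9) below, and extending those facts to other designs is a natural next step. The number of convex programs is logarithmic, and the constants are not optimized. Finally, we do not claim that (C3) is necessary. In particular, the range $R\gg n/\log^3n$ is not covered.

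## Appendix: Technical Proofs

We use the standard inequalities of Hoeffding, Bernstein and Fano, Gaussian concentration, symmetrization and the contraction principle; see Boucheron, Lugosi and Massart (2013). Let $m_+$ and $m_-$ be the positive and negative parts of $m$. Lemma 1 of Zhou and Zou (2024a) states that $0<L''<1$. The usual estimates of Mills' ratio give

$$\begin{gathered}\inf_{m\le C}L''(m)>0,\qquad|L'(m)|\ge m_-,\qquad L(m)\ge c(1+m^2)\ \text{ for }m\le0,\\ |L'(m)|+L''(m)\le C(1+m_-)e^{-m_+},\qquad L(m)\le C(1+m_-)^2e^{-m_+}.\end{gathered}\tag{7}$$

Define $U_i=g(y_i)/\bar R$, $\zeta_i=(\xi_i-R\varepsilon_i)/\bar R$ and $\tilde x_i=x_i-\xi_i\Sigma\theta$. These three are independent and Gaussian. The first two are standard normal, and the coordinates of $\tilde x_i$ have variance at most one. Also

$$\xi_i=rU_i+\zeta_i/\bar R,\qquad x_i^\top\gamma=\tilde x_i^\top\gamma\ \text{ for }\gamma\perp\theta.\tag{8}$$

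Relabel the observations so that $U_1<\dots<U_n$. The pairs $(\zeta_i,\tilde x_i)$ remain i.i.d. and independent of $U$. Now $\check y_{ik}=1$ exactly when $i\ge n_k$, so the function $f$ is nonrandom. With high probability,

$$\max_i|\zeta_i|\le C\sqrt{\log n},\quad\max_i\|\tilde x_i\|_\infty\le C\sqrt{\log p},\quad\frac12\le\frac{\|\xi\|_2^2}n\le2,\quad\Big\|\frac1n\sum_i\xi_i\tilde x_i\Big\|_\infty\le C\sqrt{\frac{\log p}n}.\tag{9}$$

Both labels occur for every $k$, so the optimal intercept $b_k(v)$ exists and is unique. Put $m_{ik}=\check y_{ik}\{v_i-b_k(v)\}$. Then $\sum_i\check y_{ik}L'(m_{ik})=0$, and implicit differentiation gives $\partial b_k/\partial v_i=L''(m_{ik})/\sum_jL''(m_{jk})$. Thus $b_k$ is 1-Lipschitz for $\|\cdot\|_\infty$, and

$$\nabla_if=\frac1{nK}\sum_k\check y_{ik}L'(m_{ik}),\qquad\sum_j|\nabla^2_{ij}f|\le\frac2{nK}\sum_kL''(m_{ik}),\qquad0\preceq\nabla^2f\preceq I/n.\tag{10}$$

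The kernel of $\nabla^2f$ consists of the constant vectors. Hence $F$ is almost surely strictly convex on the vectors supported on $\mathcal A$.

**Proof of Lemma 1.**

Put $h=n/\rho$, $q=\lfloor\tau h/2\rfloor$ and $d_{ik}=|i-n_k|/h$. By (C3),

$$h\ge\log^3n,\qquad q\ge ch,\qquad N\ge cC_1(s\log p+\log^3n).\tag{11}$$

By (C2), an interval of length $h$ contains $n_k$ for at most $C(1+K/\rho)$ values of $k$.

*Spacings.* For $i<j$, the difference $\Phi(U_j)-\Phi(U_i)$ is distributed as the $(j-i)$-th smallest of $n$ uniform variables. Binomial tail bounds show that, with high probability, for all $i<j$,

$$c(j-i)-C\log n\le n\{\Phi(U_j)-\Phi(U_i)\}\le C(j-i+\log n).$$

They also show that $\Phi(U_i)\in[\tau/4,1-\tau/4]$ whenever $|i-n_k|\le\tau n/2$ for some $k$. Since $\Phi$ is Lipschitz, and $\Phi^{-1}$ is Lipschitz on that interval,

$$n|U_i-U_{n_k}|\ge c|i-n_k|-C\log n\ \text{ for all }i,\qquad|U_i-U_{n_k}|\le C/\rho\ \text{ if }|i-n_k|\le q.\tag{12}$$

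It follows that

$$tr|U_i-U_{n_k}|\ge c_1d_{ik}-C.\tag{13}$$

Indeed, if $t\ge1$ and $R\ge1$, then $tr\ge\rho/3$ and (12) applies. Otherwise $d_{ik}\le\rho\le C$, and (13) is trivial.

*An envelope.* Let

$$e_{ik}=(1+|\zeta_i|)\exp\{-(c_1d_{ik}-C_0|\zeta_i|)_+\}.$$

With high probability, for all $t$, $i$ and $k$,

$$\sum_i(1+|\zeta_i|)^2e_{ik}\le Ch,\qquad\sum_ke_{ik}\le C(1+K/\rho)(1+|\zeta_i|)^2.\tag{14}$$

The first sum has expectation at most $C\sum_ie^{-c_1d_{ik}}\le Ch$. After truncation at the level in (9), its terms are independent and bounded by $C\log^{3/2}n$. Bernstein's inequality and $h\ge\log^3n$ give the bound. The sum increases with $h$, so a union bound over integer values of $h$ and $n_k$ suffices. The second bound follows by grouping the indices $k$ according to $\lfloor d_{ik}\rfloor$.

*Intercepts.* Take $v=t\xi$. The derivative in $b$ of the $k$-th sum of losses is

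$$\sum_{i\ge n_k}|L'(v_i-b)|-\sum_{i<n_k}|L'(b-v_i)|.$$

Let $b=trU_{n_k}+\sigma$ with $\sigma\ge0$. By (7), (8), (13) and (14), the second sum is at most $C\sum_ie_{ik}\le Ch$, uniformly in $\sigma$. By (7), (12) and (14), the first sum is at least

$$\sum_{n_k\le i<n_k+q}(\sigma-C-C_0|\zeta_i|)\ge q\sigma-Ch.$$

The derivative is therefore positive when $\sigma$ is a large constant. The same argument on the other side gives $|b_k(t\xi)-trU_{n_k}|\le C$. Because $b_k$ is 1-Lipschitz, every $v$ with $\|v-t\xi\|_\infty\le1$ satisfies

$$\big|m_{ik}-tr|U_i-U_{n_k}|\big|\le C+C_0|\zeta_i|.\tag{15}$$

*Parts (a) and (b).* By (7), (13) and (15), we have $|L'(m_{ik})|+L''(m_{ik})\le Ce_{ik}$. From (10) and (14),

$$\|\nabla f(v)\|_2^2\le\frac{C(1+K/\rho)}{(nK)^2}\sum_k\sum_i(1+|\zeta_i|)^2e_{ik}\le\frac{C(1+K/\rho)}{nK\rho}=\frac C{\rho^2N}.$$

Using also (9), the left side of (b) is at most $C(1+K/\rho)\log n/(nK)=C\log n/(\rho N)$.

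*Part (c).* Say that the pair $(i,i+q)$ straddles $k$ if $i<n_k\le i+q$. Let

$$\pi_i=\frac{\#\{k:\ i<n_k\le i+q\}}{Kq}.$$

Then $\sum_i\pi_i=1$ and $\max_i\pi_i\le C/N$. Pairs for which $\lfloor i/q\rfloor$ has a given parity are disjoint. Choose the parity class $J\subset\{i:\pi_i>0\}$ with $\sum_J\pi_i\ge1/2$. Let $J'$ consist of the $i\in J$ with $|\zeta_i|\le1$ and $|\zeta_{i+q}|\le1$. By Hoeffding's inequality and (11), with high probability $\sum_{J'}\pi_i\ge c$ for all values of $q$.

Because $\sum_i\check y_{ik}L'(m_{ik})=0$, the left side of (c) equals

$$\frac1{nK}\sum_k\min_{b}\sum_i\Big[L\{m_{ik}+\check y_{ik}(u_i-b)\}-L(m_{ik})-L'(m_{ik})\check y_{ik}(u_i-b)\Big].$$

Each bracket is nonnegative. Suppose that $i\in J'$ and that $(i,i+q)$ straddles $k$. Both margins are at most $C$, by (12) and (15). Their changes add up to $u_{i+q}-u_i$ for every $b$. So if $u_i>u_{i+q}$, one margin decreases by at least half of the difference. By (7), the pair contributes at least $c(u_i-u_{i+q})_+^2$. The last display is therefore at least

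$$\frac{cq}n\sum_{J'}\pi_i(u_i-u_{i+q})_+^2\ge\frac c\rho\Big\{\sum_{J'}\pi_i(u_i-u_{i+q})_+\Big\}^2.\tag{16}$$

Let $u=X\gamma$ and condition on $(U,\zeta)$. By (8), the sum in braces has mean at least $c\|\gamma\|_\Sigma$. Consider the supremum of its absolute deviation from the mean over $\{\gamma\perp\theta:\|\gamma\|_1\le1\}$. Symmetrization and contraction bound the expected supremum by $C(\log p\sum_i\pi_i^2)^{1/2}$. The supremum is also $C(\sum_i\pi_i^2)^{1/2}$-Lipschitz in the underlying standard normal variables, since $\|\gamma\|_\Sigma\le\|\gamma\|_1$.

Gaussian concentration, a union bound over $q$ and homogeneity now show that, with high probability,

$$\sum_{J'}\pi_i(u_i-u_{i+q})_+\ge c\|\gamma\|_\Sigma-C\delta(\rho)\|\gamma\|_1\quad\text{for all }\gamma\perp\theta.$$

Replacing one entry of $u$ by zero changes the sum by at most $CN^{-1}\sqrt{\log p}\,\|\gamma\|_1$, so the same bound holds in that case. If $\|\gamma\|_1\le9\sqrt s\|\gamma\|_2$, then (C1) and (11) make the second term at most half of the first. Part (c) follows from (16). □

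**Proof of Lemma 2.**

We use the preceding proof with $C_0=1$.

For (a), the bounds (7), (13) and (15) give $L(m_{ik})\le C(1+|\zeta_i|)e_{ik}$. By (14), $F_0(t)\le Ch/n=C/\rho$.

For (b), take the pairs $J$ that belong to $t=\bar R$. By (8) and (12),

$$\xi_i-\xi_{i+q}\ge(\zeta_i-\zeta_{i+q}-C)/\bar R\quad\text{for }i\in J.$$

By Hoeffding's inequality, with high probability the right side is at least $1/\bar R$ on pairs of total $\pi$-weight at least $c$. Now let $t\ge0$ be arbitrary. If such a pair straddles $k$, its two margins at $t\xi$ add up to at most $-t/\bar R$. By (7), its loss is at least $c(1+t^2/\bar R^2)$. Summing and using $q/n\ge c/\bar R$ proves (b).

For (c), the first-order conditions for the intercepts and (8) give

$$F_0'(t)=-\frac r{nK}\sum_{k}\sum_i|U_i-U_{n_k}|\,|L'(m_{ik})|+\frac{\zeta^\top\nabla f(t\xi)}{\bar R}.\tag{17}$$

Fix $k$ and consider the indices with $q/2\le i-n_k<q$. They satisfy $|U_i-U_{n_k}|\ge c/\rho$ by (12). By (14), at least half of them have $|\zeta_i|\le C$, and for those $|L'(m_{ik})|\ge c$ by (15). So the first term of (17) is at most $-cr/\rho^2$.

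By (14), the second term is at most $C/(\bar R\rho)=Cr/(R\rho)$. This proves (c) when $R$ exceeds a large constant $R_0$ and $c_2$ is small.

Suppose that $R\le R_0$. The vector $\nabla f(0)$ is nonrandom, with norm at most $C/\sqrt n$. Hence $|\zeta^\top\nabla f(0)|\le C\sqrt{\log n/n}$ with high probability, and the assumption on $R$ gives $F_0'(0)\le-cr$. By (9) and (10), $F_0''\le2$. Thus (c) holds after decreasing $c_2$. □

**Proof of Lemma 3.**

Choose a $\Sigma$-orthonormal basis of $V$. In this basis, the restriction of $X$ to $V$ is an $n\times(s-1)$ standard Gaussian matrix $W$, independent of $(U,\zeta)$. Denote its rows by $W_i$, and let $W^i$ be $W$ with row $i$ replaced by zero. Put $\bar s=s+\log n$, and write $\|\cdot\|$ for the Euclidean norm in this basis. If $s=1$, then $\gamma_t=0$ and only the gradient bounds need proof.

First let $t$ lie on a grid of mesh $n^{-4}$. For $\sigma\in\{0,1/n,\dots,1\}$, define

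$$f_\sigma(u)=f(t\xi+u)-(1-\sigma)\nabla f(t\xi)^\top u.$$

Let $\gamma^\sigma$ minimize $f_\sigma(W\gamma)$, and let $\gamma^{\sigma,i}$ minimize $f_\sigma(W^i\gamma)$. We set a minimizer to zero if it does not exist. Minimizers are almost surely unique, and they exist on the event of Lemma 1 by part (c). Note that $\gamma^0=0$ and $\gamma^1=\gamma_t$.

Lemma 1(c) also gives the following stability property.

> If $\|W\gamma\|_\infty\le1$, then the distance from $\gamma$ to the minimizer of any of these objectives is at most $C\rho$ times the norm of that objective's gradient at $\gamma$.

The row $W_i$ is independent of $\gamma^{\sigma,i}$, and $W$ is independent of $\nabla f(t\xi)$. With high probability, therefore, for all grid points $t$, all $\sigma$ and all $i$,

$$\|W_i\|\le C\sqrt{\bar s},\qquad\|W^\top\nabla f(t\xi)\|\le\frac{C\sqrt{\bar s}}{\rho\sqrt N},\qquad|W_i^\top\gamma^{\sigma,i}|\le C\sqrt{\log n}\,\|\gamma^{\sigma,i}\|.$$

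Stability at $\gamma=0$ yields $\|\gamma^\sigma\|\le C\sqrt{\bar s/N}$.

We show by induction on $\sigma$ that $\|W\gamma^\sigma\|_\infty\le1/2$. Suppose that this holds at $\sigma-1/n$. Stability gives

$$\|W(\gamma^\sigma-\gamma^{\sigma-1/n})\|_\infty\le C\bar s/(n\sqrt N)\le1/2.$$

Hence $\gamma=\gamma^\sigma$ satisfies $\|W\gamma\|_\infty\le1$. Since $W^\top\nabla f_\sigma(W\gamma)=0$, the gradient of the $i$-th leave-one-out objective at $\gamma$ equals

$$W^{i\top}\{\nabla f_\sigma(W^i\gamma)-\nabla f_\sigma(W\gamma)\}-W_i\nabla_if_\sigma(W\gamma).$$

By Lemma 1(b), both the $\ell_1$ norm of the vector in braces and $|\nabla_if_\sigma(W\gamma)|$ are at most $C\log n/(\rho N)$. Stability then gives $\|\gamma-\gamma^{\sigma,i}\|\le C\sqrt{\bar s}\log n/N$. In particular $\|\gamma^{\sigma,i}\|\le C\sqrt{\bar s/N}$. By (11),

$$|W_i^\top\gamma|\le C\sqrt{\frac{\bar s\log n}N}+C\frac{\bar s\log n}N\le\frac12.$$

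This completes the induction and proves the first two bounds on the grid.

Replacing $W$ by $WO$, with $O$ orthogonal, replaces $\gamma_t$ by $O^\top\gamma_t$. So the direction of $\gamma_t$ is uniform on the sphere. Each original coordinate is a linear functional on $V$ of norm at most $\kappa^{-1/2}$. The tail bound for the uniform distribution on the sphere gives $\|\gamma_t\|_\infty\le C\|\gamma_t\|_\Sigma\sqrt{\log n/\bar s}$ with high probability. This is the third bound.

By the definition of $\tilde x_i$, the gradient $\nabla F(t\theta)$ is a multiple of $\Sigma\theta$ plus $\sum_i\nabla_if(t\xi)\tilde x_i$. For the other gradient, let

$$x_i^\perp=x_i-\Sigma_{\cdot\mathcal A}\Sigma_{\mathcal{AA}}^{-1}x_{i,\mathcal A}.$$

This vector vanishes on $\mathcal A$ and is independent of $(x_{i,\mathcal A},\varepsilon_i)$. Optimality of $\beta_t$ makes $\nabla_{\mathcal A}F(\beta_t)$ a multiple of $\Sigma_{\mathcal{AA}}\theta_{\mathcal A}$. Hence $\nabla F(\beta_t)$ is a multiple of $\Sigma\theta$ plus $\sum_i\nabla_if(X\beta_t)x_i^\perp$.

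In both cases the coordinates of the remainder are conditionally centered Gaussian, with variance at most $\|\nabla f\|_2^2$. Lemma 1(a) and a union bound give the bound $C\delta(\rho)/\rho$.

It remains to pass from a grid point $t$ to any $t'$ within $n^{-4}$ of it. With high probability, $\|W\|_{\rm op}$ and all column norms of $(\tilde x_i)$ and $(x_i^\perp)$ are at most $C\sqrt n$. By (10), the objective for $t'$ has gradient at most $Cn^{-4}$ at $\gamma_t$. Stability gives $\|\gamma_{t'}-\gamma_t\|\le Cn^{-3}$. Thus $X\gamma_t$ changes by at most $Cn^{-5/2}$, and by (10) the two remainders change by at most $Cn^{-3}$ in each coordinate. Since $\delta(\rho)/\rho\ge n^{-3/2}$, all the bounds persist. □

The next lemma analyzes one step of either algorithm. For weights $\omega_j\in[0,\lambda]$, put

$$P(\beta)=\sum_j\omega_j|\beta_j|,\qquad D_1=\{j\in\mathcal A:\omega_j>0\},\qquad D_0=\{j\notin\mathcal A:\omega_j<\lambda/2\}.$$

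Let either $B\ge1$ and $\nu=B^{-3}$, or $B=\bar R$ and $\nu=0$. Define

$$H(\beta)=F(\beta)+\nu\|X\beta\|_2^2/n+P(\beta),\qquad T=\min(B,R),\qquad S=\min(B,\bar R).$$

Then $T\le S\le1+T\le2S$, $\ r\le T/S\le\sqrt2r$, and $\nu\le S^{-3}$.

**Lemma 4.** *There are constants $C_0,C_2,C_3,c_3,c_4,c_5$ such that the following holds on the events of Lemmas 1–3 and (9). Suppose that*

$$|D_0|\le s,\qquad S\lambda\ge C_2\delta(S),\qquad STP(\theta)+S^2\lambda^2s\le c_3r^2.\tag{18}$$

*Then $H$ attains its minimum. Every minimizer $\hat\beta=\hat t\theta+\hat\gamma$, with $\hat\gamma\perp\theta$, satisfies:*

*(a) $c_4T\le\hat t\le C_0S$ and $\|\hat\gamma\|_2\le CS\lambda\sqrt s$;*

*(b) $F(\hat\beta)\le C_3/S$, and $F(\hat\beta)\ge c_5/\bar R$ if $B\ge\bar R$;*

*(c) $\|\hat\beta-\beta_{\hat t}\|_2\le C\bar R\lambda(|D_0|+|D_1|)^{1/2}$ if $\nu=0$.*

*Proof.* The constants are chosen in the order $C_3,C_0,c_4,C_2,c_3,c_5$, with $c_3\le1$ and $c_4\le\min(c_2,1)/2$. Condition (18) gives $R\ge r\ge C_2\sqrt{\log p/n}$, so Lemma 2(c) applies.

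*A fixed scale.* Let $t\in[c_4T,C_0S]$, so that $\rho$ is of order $S$. We consider two centers $\bar\beta$, each with a set $D$:

- $\bar\beta=t\theta$ with $D=\mathcal A\cup D_0$;
- when $\nu=0$, also $\bar\beta=\beta_t$ with $D=D_0\cup D_1$.

By Lemma 3 and (9), the gradient of $H-P$ at either center is a multiple of $\Sigma\theta$ plus a vector $z$ with

$$\|z\|_\infty\le C\delta(S)/S+C\nu S\sqrt{\log p/n}\le\lambda/4,$$

provided $C_2$ is large. In both cases $z_j=\omega_j=0$ for $j\in\mathcal A\setminus D$.

For $\Delta\perp\theta$, let $\mathcal D(\Delta)\ge0$ be the left side of Lemma 1(c) with $v=X\bar\beta$ and $u=X\Delta$. Convexity of the quadratic term gives

$$H(\bar\beta+\Delta)-H(\bar\beta)\ge\mathcal D(\Delta)-\tfrac54\lambda\|\Delta_D\|_1+\tfrac14\lambda\|\Delta_{(\mathcal A\cup D)^c}\|_1.$$

Suppose that the left side is nonpositive. Then $\|\Delta\|_1\le6\|\Delta_{\mathcal A\cup D}\|_1\le9\sqrt s\|\Delta\|_2$. Lemma 1(c) yields $\mathcal D(\Delta)\ge c\|\Delta\|_2^2/S$, and hence

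$$\|\Delta\|_2\le CS\lambda\sqrt{|D|},\qquad H(\bar\beta+\Delta)\ge H(\bar\beta)-CS\lambda^2|D|.\tag{19}$$

*Locating the scale.* The function $G(t)=\inf_{\gamma\perp\theta}H(t\theta+\gamma)$ is finite and convex on $\mathbb R$. For $t\in[c_4T,C_0S]$, the infimum is attained by (19), and

$$F_0(t)+\tfrac12\nu t^2-CS\lambda^2s\le G(t)\le F_0(t)+2\nu t^2+tP(\theta).$$

Lemma 2(a) and (18) give $G(T)\le C_3/S$, with $C_3$ independent of $C_0$. Either $S=\bar R$ or $\nu=S^{-3}$. So Lemma 2(b) gives

$$G(C_0S)\ge(c'C_0^2-Cc_3)/S,$$

with $c'$ independent of $C_0$. We fix $C_0$ so that $c'C_0^2\ge C_3+1$.

Next let $t_1=c_4T$. Lemma 2(c) gives $F_0(t_1)-F_0(2t_1)\ge c''c_4r^2/S$, with $c''$ independent of $c_4$. Also $8\nu t_1^2\le16c_4^2r^2/S$. Therefore

$$G(t_1)-G(2t_1)\ge(c''c_4-16c_4^2-Cc_3)\,r^2/S.$$

Take $c_4\le c''/32$ and then $c_3$ small. We obtain $G(t_1)>G(2t_1)$ and $G(C_0S)>G(T)$. By convexity, $G$ attains its minimum, and does so only in $[c_4T,C_0S]$.

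Applying (19) at $t=\hat t$ to the two centers proves (a) and (c). For (b), we have $F(\hat\beta)\le G(T)\le C_3/S$. If $B\ge\bar R$, then $S=\bar R$. Convexity of $F$, Lemma 3 and Lemma 2(b) then give

$$F(\hat\beta)\ge F_0(\hat t)-\tfrac14\lambda\|\hat\gamma\|_1\ge c/\bar R-C\bar R\lambda^2s\ge c_5/\bar R,$$

for $c_3$ small. □

**Proof of Theorem 1.**

We apply Lemma 4 with $\nu=0$, $S=\bar R$ and $T=R$, so that $TP(\theta)=P(\beta^*)$. Since $\delta(\bar R)\le\sqrt2\delta_*$, the second condition in (18) follows from (4).

Consider the third condition. If $R\le1$, we use

$$R^2\ge\kappa\beta_{\min}\|\beta^*\|_1\ge\kappa s\beta_{\min}^2,\qquad\beta_{\min}\ge C_*^2\bar R\lambda.$$

For large $C_*$, these imply the third condition for all weights. If $R>1$, then $r^2\ge1/2$, and by (4) it suffices that

$$\bar RP(\beta^*)\le1/C_*.\tag{20}$$

By (5), the initial weights satisfy (20) and $|D_0|\le s$.

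Suppose that the current weights satisfy these two conditions. Let $\hat\beta$ be the next iterate, and put $\Delta=\hat\beta-\beta_{\hat t}$ and $D=D_0\cup D_1$. Primes refer to the weights computed from $\hat\beta$. For $j\in\mathcal A$, Lemma 3, Lemma 4(a) and (4) give

$$|\beta_{\hat t,j}|\ge c_4|\beta_j^*|-C\delta_*\ge a\lambda+c_4|\beta_j^*|/2.$$

By (3), $j\in D_1'$ implies $|\Delta_j|\ge c_4|\beta_j^*|/2\ge a\lambda/2$. Likewise, $j\in D_0'$ implies $|\Delta_j|>a\lambda/2$. Lemma 4(c) therefore gives, for large $C_*$,

$$|D'|\le\frac{4\|\Delta\|_2^2}{a^2\lambda^2}\le\frac{C\bar R^2}{a^2}|D|\le\frac{|D|}4,\qquad\bar RP'(\beta^*)\le\frac{2\bar R\lambda}{c_4}\sqrt s\,\|\Delta\|_2\le C\bar R^2\lambda^2s\le\frac1{C_*}.$$

As $|D|\le2s$, both conditions are preserved.

The set $D$ is empty after $\lfloor\log_4(2s)\rfloor+1$ iterations, and it remains empty. It is empty from the start if both sets in (5) are empty. Whenever $D$ is empty, Lemma 4(c) gives $\hat\beta=\beta_{\hat t}$. This vector is supported on $\mathcal A$, where all weights vanish. It therefore minimizes $F$ over the vectors supported on $\mathcal A$, and by strict convexity it is the unique oracle estimator.

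Finally, (6) follows from Lemma 3 with $\hat\alpha=\hat t/R\ge c_4$. □

**Proof of Theorem 2.**

Set $A_3=2C_3$, $A_4=2\max(1,A_3/c_5)$ and $A_1=A_4\max(C_2,C_*)$. The constant $A_2\ge C_*$ is chosen below. By (C3), the signal condition and $R^2\ge\kappa s\beta_{\min}^2$, we may assume that

$$s\delta_*^2\le\eta r^2\tag{21}$$

for a constant $\eta$ as small as we wish.

We show by induction that (18) holds in every executed round with $B\le A_4\bar R$. For such $B$,

$$(A_1/A_4)\,\delta(S)\le S\lambda_B\le CA_1\delta_*.\tag{22}$$

This gives the second condition in (18), and together with (21) it controls $S^2\lambda_B^2s$. In the first round $D_0$ is empty and $S=1$. Moreover

$$TP(\theta)\le\sqrt2r\lambda_1\sqrt{s/\kappa}\le CA_1\sqrt\eta\,r^2,$$

so (18) holds.

Suppose that (18) holds in round $B$, with output $\tilde\beta=t\theta+\gamma$. Let $B'\in\{B,2B\}$ with $B'\le A_4\bar R$, and put $\vartheta=a_{B'}\lambda_{B'}=A_1A_2\delta(B')$. By Lemma 4(a), for large $A_2$,

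$$t\ge c_4T,\qquad\|\gamma\|_2\le CA_1\delta(B)\sqrt s\le\vartheta\sqrt s/2.$$

Consequently

$$\#\{j\notin\mathcal A:|\tilde\beta_j|>\vartheta/2\}\le s,\qquad c_4T\sum_{j\in\mathcal A:\,|\tilde\beta_j|<\vartheta}|\theta_j|\le s\vartheta+\sqrt s\|\gamma\|_2\le2s\vartheta.\tag{23}$$

Take $B'=2B$, and let primes refer to the next round. Then $|D_0'|\le s$ and $T'\le2T$, so

$$S'T'P'(\theta)\le CA_1^2A_2s\delta_*^2.$$

By (21), condition (18) holds in the next round.

If $B\le\bar R$, Lemma 4(b) gives $BF(\tilde\beta)\le C_3<A_3$, and the algorithm continues. If $A_4\bar R/2\le B\le A_4\bar R$, it gives $BF(\tilde\beta)\ge A_3$, and the algorithm stops. Hence the final value of $B$ lies in $(\bar R,A_4\bar R]$.

At this value, $S=\bar R$, $T=R$, $a\ge A_2\bar R$ and $a\lambda\le CA_1A_2\delta_*$. Condition (4) follows from (21), (22) and the signal condition. Condition (5) follows from (21), (22) and (23) with $B'=B$. □

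**Proof of Theorem 3.**

Let $\beta^0$ have $s-1$ equal positive entries in its first coordinates, zeros elsewhere, and squared norm $R^2-d^2\ge R^2/2$. For $j=s,\dots,p$, let $\beta^j$ be $\beta^0$ with its $j$-th entry set to $d$. These vectors have the required norm, sparsity and smallest entry, and their supports are distinct.

Let $P_j$ and $P_0$ be the laws of $(X,\check y)$ under $\beta^j$ and $\beta^0$. We claim that

$$\mathrm{KL}(P_j\|P_0)\le\frac{Cnd^2}{1+R/K}.\tag{24}$$

If $R\le K$, reveal all the $Z_i=g(y_i)$. The divergence is then $nd^2/2$, and (24) follows by data processing.

Suppose that $R>K$. Reveal the $n_k$-th order statistics of $Z$, together with the indices of the observations that attain them. Call this set of indices $I$. Each other $Z_i$ is then known to lie in an interval $J_i$ whose finite endpoints are revealed order statistics. Given $X$, the likelihood of the enlarged data is $\prod_i\exp\{-\ell_i(x_i^\top\beta)\}$, where

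$$\ell_i(u)=-\log\varphi(Z_i-u)\ \ (i\in I),\qquad\ell_i(u)=-\log\int_{J_i}\varphi(z-u)\,dz\ \ (i\notin I),$$

and $\varphi$ is the standard normal density.

Write $u_i=x_i^\top\beta^j$. The log-likelihood ratio is $\sum_i\{\ell_i(u_i-dx_{ij})-\ell_i(u_i)\}$. Under $\beta^j$, the quantity $-\ell_i'(u_i)$ is the conditional mean of $\varepsilon_i$ given the enlarged data. The first-order Taylor term therefore has expectation $d\sum_i\mathbb E(x_{ij}\varepsilon_i)=0$. It remains to bound $\sum_i\mathbb E\{x_{ij}^2\sup\ell_i''\}$, where the supremum is over the segment between $u_i$ and $u_i-dx_{ij}$.

For $i\in I$ we have $\ell_i''=1$. Since $\mathbb E(x_{ij}^2\mid Z)\le1+d^2Z_i^2/\bar R^4$, these indices contribute at most $K+n/R^2\le2nK/R$. Here we used $1\le R\le n$.

For $i\notin I$, the value $\ell_i''(u)$ is one minus the variance of $N(u,1)$ conditioned on $J_i$. It is always at most one, and it is at most $Ce^{-y}$ when $(u-y,u+y)\subset J_i$. Let $\Delta_i$ be the distance from $Z_i$ to the nearest revealed order statistic. As $d\le1$,

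$$\sup\ell_i''\le C\exp(-\Delta_i+|\varepsilon_i|+|x_{ij}|).$$

When $i\notin I$, the revealed values belong to a set of at most $2K$ order statistics of the other $n-1$ responses, namely those of ranks $n_k-1$ and $n_k$. Given the other observations, $\varepsilon_i$ and $x_{ij}$, the variable $Z_i$ has density at most $C/R$. So the conditional expectation of $e^{-\Delta_i}1\{i\notin I\}$ is at most $CK/R$. The indices outside $I$ thus contribute at most $CnK/R$, which proves (24).

By Fano's inequality, the largest error probability over $j$ is at least

$$1-\frac{\max_j\mathrm{KL}(P_j\|P_0)+\log2}{\log(p-s+1)}\ge1-\frac{Cc^2\log p+\log2}{\log(p/2)}.$$

For $p\ge16$ and $c$ small, this is at least $1/2$. □

## References

Balcan, M.-F., Broder, A. and Zhang, T. 2007, 'Margin based active learning', *Proceedings of the 20th Conference on Learning Theory*, 35–50.

Boucheron, S., Lugosi, G. and Massart, P. 2013, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press.

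Chardon, H., Lerasle, M. and Mourtada, J. 2024, 'Finite-sample performance of the maximum likelihood estimator in logistic regression', arXiv:2411.02137.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. 2013, 'On robust regression with high-dimensional predictors', *Proceedings of the National Academy of Sciences* **110**(36), 14557–14562.

Fan, J. and Li, R. 2001, 'Variable selection via nonconcave penalized likelihood and its oracle properties', *Journal of the American Statistical Association* **96**(456), 1348–1360.

Fan, J., Liu, H., Sun, Q. and Zhang, T. 2018, 'I-LAMM for sparse learning: simultaneous control of algorithmic complexity and statistical error', *The Annals of Statistics* **46**(2), 814–841.

Fan, J., Xue, L. and Zou, H. 2014, 'Strong oracle optimality of folded concave penalized estimation', *The Annals of Statistics* **42**(3), 819–849.

Ham, D., Yu, M. and Jacobson, T. 2026, 'Large-scale linear hypothesis testing for high-dimensional online M-estimation', arXiv:2610.07418.

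Hsu, D. and Mazumdar, A. 2024, 'On the sample complexity of parameter estimation in logistic regression with normal design', *Proceedings of the 37th Conference on Learning Theory*.

Kuchelmeister, F. and van de Geer, S. 2024, 'Finite sample rates for logistic regression with small noise or few samples', *Sankhya A*.

Li, K.-C. and Duan, N. 1989, 'Regression analysis under link violation', *The Annals of Statistics* **17**(3), 1009–1052.

Loh, P.-L. and Wainwright, M. J. 2017, 'Support recovery without incoherence: a case for nonconvex regularization', *The Annals of Statistics* **45**(6), 2455–2482.

Matsumoto, N. and Mazumdar, A. 2025, 'Learning sparse generalized linear models with binary outcomes via iterative hard thresholding', arXiv:2502.18393.

Neykov, M., Lin, Q. and Liu, J. S. 2016, 'Signed support recovery for single index models in high-dimensions', *Annals of Mathematical Sciences and Applications* **1**(2), 379–426.

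Neykov, M., Liu, J. S. and Cai, T. 2016, 'L1-regularized least squares for support recovery of high dimensional single index models with Gaussian designs', *Journal of Machine Learning Research* **17**(87), 1–37.

Pan, X., Sun, Q. and Zhou, W.-X. 2021, 'Iteratively reweighted ℓ1-penalized robust regression', *Electronic Journal of Statistics* **15**(1), 3287–3348.

Sur, P. and Candès, E. J. 2019, 'A modern maximum-likelihood theory for high-dimensional logistic regression', *Proceedings of the National Academy of Sciences* **116**(29), 14516–14525.

Wainwright, M. J. 2009, 'Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting', *IEEE Transactions on Information Theory* **55**(12), 5728–5741.

Zhang, C.-H. 2010, 'Nearly unbiased variable selection under minimax concave penalty', *The Annals of Statistics* **38**(2), 894–942.

Zhang, T. 2013, 'Multi-stage convex relaxation for feature selection', *Bernoulli* **19**(5B), 2277–2293.

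Zhou, H. and Zou, H. 2024a, 'The nonparametric Box-Cox model for high-dimensional regression analysis', *Journal of Econometrics* **239**(2), 105419.

Zhou, H. and Zou, H. 2024b, 'A non-parametric Box-Cox approach to robustifying high-dimensional linear hypothesis testing', arXiv:2405.12816.

Zou, H. and Li, R. 2008, 'One-step sparse estimates in nonconcave penalized likelihood models', *The Annals of Statistics* **36**(4), 1509–1533.
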